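\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Bc}{\mathcal B}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bJ}{\mathbf J}
\newcommand{\flin}{f_{\mathrm{lin}}}

\title{Wide Is Not Lazy: Residual Networks Can Outperform Every Kernel Until the Width Is Quadratic in the Training Data Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for wide networks keep the weights in a small ball on which the Jacobian has full rank. The width required by such proofs has fallen from high powers of the sample size $n$ to $n$ itself, and a network much wider than this is commonly regarded as a kernel method. We show that the worst-case threshold for kernel behavior is $n^2$. For every $\beta<2$ we give a problem with Gaussian inputs and a single sine neuron as teacher, and a residual network (ResNet) of width at least $n^\beta$ in the usual neural tangent scaling. Plain gradient descent converges linearly to zero loss inside such a ball, and its test error tends to zero. On the same problem no kernel method improves on the zero predictor, even with polynomially more samples. Conversely, on well-conditioned data a network of width $n^2\,\mathrm{polylog}(n)$ predicts as its linearization does. Both results include two-layer networks.
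\end{abstract}

\section{Introduction}

Much of the optimization theory of neural networks rests on one observation: a wide network can fit its data while its weights hardly move. At infinite width, training becomes regression with the neural tangent kernel (NTK) \cite{jacot}. At finite width there are two separate questions. How large must the width $m$ be for gradient descent to converge? How large must it be for the trained network to predict as a kernel method does?

The first question has received a long series of answers. Polynomial width is shown to suffice for deep ResNets in \cite{du}, and $m=\Omega(n^2)$ for smooth two-layer networks in \cite{os2}. Gulcu \cite{gulcu} gave the condition $m=\Omega(n)$ for ResNets, independently of the depth, and asked for an analysis of the test loss. Subquadratic and linear conditions appear in \cite{song,nm,marion}, under assumptions on the initialization or the labels.

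On the second question, agreement with the linearization on test points is known for sufficiently large width or output scale \cite{arora,cob,bmr}. For the \emph{linearized} two-layer model in dimension $d$, the condition $md\gg n$ already yields the infinite-width test error \cite{mz}. The closest work is \cite{bl}. It bounds the linearization error of the \emph{training} outputs up to a given time, shows with a one-parameter quadratic model that the bound is tight, and asks what happens just beyond its range.

Networks are known to beat kernels when the kernel regime is avoided on purpose, for instance by small initialization \cite{al}, by large gradient steps \cite{ba,mh}, or by randomization and regularization \cite{bailee,nbl}. In \cite{song} the relative scale of the layers is proposed as a way to avoid lazy training. The idea that width supplies a few lucky neurons is developed in \cite{tian,edelman}, and we borrow it. We know of no earlier separation for unmodified small-step gradient descent in the NTK scaling with $m\gg n$.

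\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Model & Width & Conclusion\\ \hline
\cite{du} & ResNet & polynomial & zero training loss\\ \hline
\cite{os2} & Two layers & $\Omega(n^2)$ & zero training loss\\ \hline
\cite{gulcu} & ResNet & $\Omega(n)$ & zero training loss\\ \hline
\cite{mz} & Linearized two layers & $\gg n/d$ & test error of the NTK\\ \hline
Theorem \ref{main} & Two layers, ResNet & $\ge n^\beta$, any $\beta<2$ & zero loss, beats every kernel\\ \hline
Theorem \ref{converse} & Two layers, ResNet & $n^2\,\mathrm{polylog}(n)$ & predicts as its linearization\\ \hline
\end{tabular}
\caption{Width conditions for convergence and for kernel behavior, with the dependence on the conditioning of the data suppressed.}
\label{tab}
\end{table}

In this paper we determine the worst-case exponent for the second question; see Table~\ref{tab}. For the architecture of \cite{du,gulcu} we construct a learning problem with the following properties.
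\begin{enumerate}[i.]
\item At a width $m\ge n^\beta$, with $\beta$ as close to $2$ as we like, the Jacobian has least singular value at least $1/2$ on the whole ball used in \cite{gulcu}. Training stays in that ball and converges linearly.
\item The trained network has test error at most $n^{-\zeta}$ for some $\zeta>0$. Every kernel method with $n^{1+\zeta}$ samples has trivial test error.
\item The same network has trivial test error once it is widened to $n^2(\log n)^8$.
\end{enumerate}
The guarantees sought at linear width therefore do not confine a network to the statistical power of kernels.

Our setting differs from that of \cite{gulcu} in three ways, apart from constant factors. The first layer is mirrored, so that the initial output vanishes \cite{cob}. The residual branches start at zero \cite{hm}. The inputs have norm of order $\sqrt{\log n}$ instead of $1$. The last point amounts to a first-layer activation with polylogarithmic derivative bounds, and the construction uses it.

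Section~\ref{setup} describes the model and the problem. Section~\ref{jac} analyzes the Jacobian and reduces the ResNet to a two-layer network. Section~\ref{test} contains two bounds on the test misfit. Section~\ref{dyn}, the main part of the proof, follows the individual neurons. The main theorems and some open questions are in Section~\ref{concl}.

\section{Problem Setup}\label{setup}

We minimize $L(\theta)=\frac12\sum_{i=1}^n(f(x_i,\theta)-y_i)^2$. Let $r=(y_i-f(x_i,\theta))_{i\le n}$ be the residual and $J(\theta)$ the Jacobian of the $n$ outputs, and put $J_0=J(\theta_0)$. Gradient flow is $\dot\theta=J^Tr$, and gradient descent is its Euler discretization. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. For functions of $x$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L^2$ of the input distribution $P$, and add a subscript $n$ for the empirical distribution $P_n$.

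\subsection{ResNet model}\label{model}

For an even width $m$, a depth $H\ge1$ and a constant $0<c\le1$, let
\begin{equation}\label{net}
x^{(1)}=\frac{\phi(W^{(1)}x)}{\sqrt m},\qquad
x^{(h)}=x^{(h-1)}+\frac{c}{H\sqrt m}\phi(W^{(h)}x^{(h-1)}),\qquad
f(x,\theta)=a\cdot x^{(H)},
\end{equation}
where $2\le h\le H$. The case $H=1$ is the two-layer network. We assume that $\phi$ is $C^2$, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi|,|\phi'|,|\phi''|\le B$.

The rows of $W^{(1)}$ are denoted by $w_j$. Initially $w^0_1,\dots,w^0_{m/2}$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors, and $w^0_{j+m/2}=w^0_j$. The first half of $a^0$ equals $1$ and the second half $-1$. For $h\ge2$ we start from $W^{(h)}=0$. Thus $f(\cdot,\theta_0)=0$.

All the matrices are trained. The vector $a$ is either trained as in \cite{du}, in which case we set $\iota=1$, or frozen as in \cite{gulcu}, in which case $\iota=0$. For the separation we assume
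\begin{equation}\label{gamma}
\gamma:=\iota+c^2(H-1)/H^2\ge\gamma_0
\end{equation}
for a fixed $\gamma_0>0$. This covers all depths when $a$ is trained, and every fixed $H\ge2$ when it is frozen.

The linearized predictor is $\flin(x,t)=\nabla_\theta f(x,\theta_0)\cdot\bar\theta(t)$, where $\dot{\bar\theta}=J_0^T(y-J_0\bar\theta)$ and $\bar\theta(0)=0$.

\subsection{The learning problem}\label{problem}

Except in Lemma~\ref{basic} and Theorem~\ref{converse}, we take $\phi=\sin$ and write $\phi_w(x)=\sin(w\cdot x)$. The inputs are i.i.d.\ from $P=\mathcal N(0,I_d)$. The labels are $y_i=\phi_u(x_i)$, where $u\sim\mathcal N(0,\frac14\sigma^2I_d)$ is independent of the inputs and the initialization. Put
\begin{gather*}
N=\sigma^d,\qquad \eps=e^{-\kappa d},\qquad n=\lfloor\eps N\rfloor,\qquad m=2\lceil N^2e^{-7d/4}/2\rceil,\\
\delta=e^{-d/100},\qquad T=e^{d/2}\eps^{-2},\qquad \tau=2T\sqrt m/n,\qquad R_1^2=(1+6\kappa)d .
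\end{gather*}
First $\kappa$ is fixed as a small absolute constant. Then $\sigma\ge\kappa^{-2}$ is any sufficiently large constant. Finally $d\to\infty$, and $o(\cdot)$ refers to this limit.

We use two comparison symbols. In both, $C$ is absolute and independent of $\kappa$ and $\sigma$:
\[
X\lesssim Y\ \text{ means }\ X\le e^{C\kappa d}Y,\qquad\qquad X\prec Y\ \text{ means }\ X\le e^{Cd}Y.
\]
We write $O_*(Y)$ for a term of size $\lesssim Y$. The first symbol absorbs powers of $d$ and $1/\eps$. Since $\kappa$ is small, it cannot absorb any of the fixed negative powers of $\delta$ that occur below. We have $\tau\lesssim e^{-3d/8}$ and $n\prec\sqrt m\prec n$. A quantity is \emph{negligible} if it is $\prec n^{-1/2}$. Since $\sigma$ is large, all negligible quantities below are at most $e^{-10d}$.

The sine is odd, so changing the sign of one hidden coordinate in all layers is a symmetry of the network and of its training. By applying it to both members of a mirrored pair and exchanging them, we may assume $u\cdot w^0_j\ge0$ for all $j$. With $F(v)=e^{-|v|^2/2}$, the correlation of two neurons is
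\begin{equation}\label{corr}
2\langle\phi_w,\phi_{w'}\rangle=F(w-w')-F(w+w').
\end{equation}

\subsection{Overview of the mechanism}

The initial NTK matrix is almost diagonal, so the linearized model only memorizes the labels, and by time $\tau$ it has done almost nothing. The target pulls a neuron at distance $\rho$ from $u$ with speed about $(n/\sqrt m)e^{-\rho^2/2}$. Linearization freezes this speed, whereas the true speed grows enormously as the neuron approaches $u$. By time $\tau$, about $\sqrt m/T$ neurons have reached $u$ and acquired effective output weights of size about $T$. Together they represent the target, and almost nothing is left to memorize. The prefactor $n/\sqrt m$ explains the exponent $2$.

The difficulty is that these neurons wait for a time $T$, in their natural time unit, before they arrive. Gr\"onwall's inequality would lose a factor $e^T$. We instead control the force on the neurons pointwise, to a precision better than $1/T$.

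\subsection{Meta convergence theorem}

\begin{theorem}[\cite{os1}]\label{meta}
Suppose that the outputs are $C^2$ in $\theta$. Let $\theta'$ have residual $r'$, and let $\sigma_{\min}(J)\ge\alpha$ on the closed ball of radius $4|r'|/\alpha$ about $\theta'$. For every sufficiently small step size $\eta$, gradient descent from $\theta'$ stays in this ball and satisfies $|r_k|^2\le(1-\eta\alpha^2/2)^k|r'|^2$. Gradient flow from $\theta'$ satisfies $|r(t)|\le e^{-\alpha^2t}|r'|$ and has length at most $|r'|/\alpha$.
\end{theorem}

The statement about the flow follows from $\frac{d}{dt}|r|=-|J^Tr|^2/|r|\le-\alpha|\dot\theta|\le-\alpha^2|r|$. We shall use the theorem with $\alpha=1/2$, inside the ball
\[
\Bc=\{\theta:|\theta-\theta_0|\le8\sqrt n\}.
\]

\section{The Jacobian Analysis near the Initialization}\label{jac}

\subsection{Bound the change of the gradient}

Let $p^{(h)}=\partial f/\partial x^{(h)}$, and for $h\ge2$ let $\tilde p^{(h)}=\phi'(W^{(h)}x^{(h-1)})\odot p^{(h)}$. Then $p^{(H)}=a$ and
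\begin{gather}
p^{(h-1)}=p^{(h)}+\frac{c}{H\sqrt m}W^{(h)T}\tilde p^{(h)},\label{back}\\
\nabla_af=x^{(H)},\qquad \nabla_{w_j}f=\frac{p^{(1)}_j\phi'(w_j\cdot x)\,x}{\sqrt m},\qquad
\nabla_{W^{(h)}}f=\frac{c\,\tilde p^{(h)}x^{(h-1)T}}{H\sqrt m}.\label{grads}
\end{gather}
At $\theta_0$ all hidden states equal one vector $x_0^{(1)}$, and $p^{(h)}=\tilde p^{(h)}=a^0$.

\begin{lemma}\label{basic}
Let $R=|\theta-\theta_0|\le\sqrt m$. For all $x$ and $h$, with $C$ depending only on $B$,
\begin{gather*}
|x^{(h)}|_\infty\le \frac C{\sqrt m},\qquad |p^{(h)}-a^0|,\ |\tilde p^{(h)}-a^0|\le CR,\qquad |x^{(h)}-x^{(1)}_0|\le\frac{C(1+|x|)R}{\sqrt m},\\
|\nabla_\theta f(x,\theta)-\nabla_\theta f(x,\theta_0)|\le C(1+|x|)^2R/\sqrt m .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows by summing \eqref{net}. For $h\ge2$ we have $|W^{(h)}|\le R$, so $|W^{(h)}x^{(h-1)}|\le CR$. Since $\phi$ is Lipschitz and $\phi(0)=0$, the bound on $x^{(h)}-x_0^{(1)}$ follows. By \eqref{back}, $|p^{(h)}|\le e^B|a|\le C\sqrt m$, and summing the increments gives $|p^{(h)}-a^0|\le CR$.

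For any vectors $z,z_0$ we have
\[
|\phi'(z)\odot p^{(h)}-\phi'(z_0)\odot a^0|\le B|p^{(h)}-a^0|+B|z-z_0|,
\]
because $|a^0|_\infty=1$. This bounds $\tilde p^{(h)}-a^0$ and the change of the first-layer gradient. The remaining gradients are bounded through \eqref{grads}, where each residual layer carries a factor $1/H$.
\end{proof}

\subsection{Collect the random events}

Let $X$ be the matrix with rows $x_i$. Let $\bS$ and $\bC$ be the $n\times m$ matrices with entries $\sin(w^0_j\cdot x_i)/\sqrt m$ and $\cos(w^0_j\cdot x_i)/\sqrt m$. Define the symmetric matrix
\[
K_{il}=F(\sigma(x_i+x_l))+1_{i\ne l}\,F(\sigma(x_i-x_l)).
\]
Call neuron $j$ \emph{active} if $|w_j^0-u|\le R_1$, that is, if $TF(w^0_j-u)\ge\eps$. Call it \emph{passive} otherwise.

\begin{lemma}\label{events}
With probability $1-o(1)$ the following hold.
\begin{enumerate}[(a)]
\item $|u|^2=(\frac14+o(1))\sigma^2d$, $|w^0_j|\le d/2$ for all $j$, and $1\le|x_i|\le d$ for all $i$.
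\item Uniformly over $|v|\le2n$ and monomials $x^\alpha$ of degree at most $6$, the means of $x^\alpha e^{\mathrm i v\cdot x}$ under $P_n$ and $P$ differ by a negligible amount.
\item The row sums of $K$ are at most $d^{-10}$, and their average is at most $2^{-d/2}$. Each of $\bS\bS^T$ and $\bC\bC^T$ is the sum of $\frac12I$, a matrix bounded entrywise in absolute value by $K$, and a matrix of negligible operator norm.
\item $\sum_j[F(w-w_j^0)+F(w+w_j^0)]\le5m/N$ for all $w$.
\item The number of active neurons is $\lesssim\sqrt m/T$. For every $v\neq0$, the number of active neurons with $\angle(w_j^0-u,v)\le60^\circ$ is $\lesssim e^{-d/9}\sqrt m/T$. At least $\sqrt{\eps m}\,e^{-d/2}$ neurons start within $\sqrt d$ of $u$, and none starts within $1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Chernoff's bound in this form: a sum of independent variables in $[0,M]$ exceeds twice its mean plus $Md^3$ with probability at most $e^{-d^3}$. It permits union bounds over $e^{O(d^2)}$ events. We also use that a ball of radius $\rho$ has volume $(2\pi e\rho^2/d)^{d/2}e^{o(d)}$.

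The estimate of $|u|$ and the upper bounds in (a) are Gaussian tail bounds. Each of the vectors $x_i+x_l$, and $x_i-x_l$ for $i\ne l$, has density at most $(2\pi)^{-d/2}$. So all of them have squared norm at least $d/\sigma^5$, except with probability $2n^2(e/\sigma^5)^{d/2}e^{o(d)}=o(1)$. In particular $|x_i|\ge1$.

For (b), truncate at $|x|\le d$ and apply Hoeffding's inequality on a net of mesh $1/n$.

For (c), the separation just proved bounds each term of $K$ by $e^{-d/(2\sigma^3)}$. Given $x_i$, each term with $l\ne i$ has mean at most $1/N$. Chernoff's bound for the truncated terms gives row sums at most $4\eps+3d^3e^{-d/(2\sigma^3)}$. Since $\E F(\sigma(x_1\pm x_2))=(1+2\sigma^2)^{-d/2}$, the average row sum has mean at most $3\eps2^{-d/2}$, and Markov's inequality applies.

The means of $\bC\bC^T$ and $\bS\bS^T$ over the weights have entries $\frac12[F(\sigma(x_i-x_l))\pm F(\sigma(x_i+x_l))]$, so they have operator norm at most $1$. Each matrix is an average of $m/2$ independent rank-one matrices of norm at most $n$. By the matrix Bernstein inequality \cite{tropp}, it differs from its mean by $O(\sqrt{n\log n/m})$ with probability $1-o(1)$.

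The sum in (d) has mean at most $2m/N$. Apply Chernoff's bound to the $m/2$ independent pairs, on a net of mesh $1/m$ in $|w|\le d$. For $|w|>d$ use (a).

For (e), the density of $w_j^0$ within distance $R_1$ of $u$ is $(2\pi)^{-d/2}N^{-1}e^{-d/8+O(d/\sigma)+o(d)}$. The expected number of neurons within distance $\rho\le R_1$ is therefore
\[
\sqrt m\,e^{-d/2}(\rho^2/d)^{d/2}e^{O(d/\sigma)+o(d)} .
\]
A cap of angle $61^\circ$ has normalized measure at most $e^{-d\cos^2(61^\circ)/2}\le e^{-d/9}$. The two upper bounds follow from Chernoff's bound and a $1^\circ$-net of directions. The last two claims follow from Chebyshev's and Markov's inequalities.
\end{proof}

From now on we assume that these events hold.

An \emph{atom at $w$} is a function $x^\alpha\sin(w\cdot x)$ or $x^\alpha\cos(w\cdot x)$ with $|w|\le n$. Its degree $|\alpha|$ is at most $2$ unless we say otherwise. A \emph{mixture} is an integral of atoms against a signed measure, and its \emph{weight} is the total variation of that measure.

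By treating $|v|\le d^{2/3}$ and $|v|>d^{2/3}$ separately, one finds
\begin{equation}\label{deriv}
|\partial^\alpha F(v+v')|\le e^{o(d)}F(v)+m^{-10}\qquad(|\alpha|\le6,\ |v'|\le1).
\end{equation}
Let $A,A'$ be atoms within distance $1/2$ of $w,w'$, with total degree at most $6$. The product formulas for sine and cosine and Lemma~\ref{events}(b) give
\begin{equation}\label{atoms}
|\langle A,A'\rangle|\le e^{o(d)}[F(w-w')+F(w+w')]+m^{-10},\qquad
|\langle A,A'\rangle_n-\langle A,A'\rangle|\prec n^{-1/2}.
\end{equation}
If $A_j$ is a mixture of weight $\omega_j$ located within $1/2$ of $w_j^0$, then \eqref{atoms}, Lemma~\ref{events}(d) and $2\omega_j\omega_l\le\omega_j^2+\omega_l^2$ give
\begin{equation}\label{spread}
\Big\|m^{-1/2}\sum_jA_j\Big\|^2\le\frac{e^{o(d)}}n\sum_j\omega_j^2 .
\end{equation}

\subsection{Reduce to two layers}

Define effective output weights $b$ and a two-layer network $g$ by
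\[
b=a+\frac{c}{H\sqrt m}\sum_{h=2}^HW^{(h)T}a^0,\qquad
g=\frac1{\sqrt m}\sum_j\psi(\vt_j),\qquad \vt_j=(b_j,w_j),\quad \psi(\vt_j)=b_j\phi_{w_j}.
\]
Put $\Delta_j=\vt_j-\vt_j^0$. The map $\theta-\theta_0\mapsto(\Delta_j)_j$ is linear with norm at most $2$.

Let $\bJ$ be the Jacobian of $(g(x_i))_i$ with respect to $(\vt_j)_j$ at the initialization. We shall use Schur's inequalities. For symmetric $M$ and positive semidefinite $M'$, they give $\|M\odot M'\|_{\rm op}\le\|M\|_{\rm op}\max_iM'_{ii}$, and $\lambda_{\min}(M\odot M')\ge\lambda_{\min}(M)\min_iM'_{ii}$ if $M$ is also positive semidefinite. Since $\bJ\bJ^T=\bS\bS^T+\bC\bC^T\odot XX^T$, we have $\|\bJ\|_{\rm op}\le2d$.

\begin{lemma}\label{reduce}
Let $\theta\in\Bc$ and $\mu\in\{P,P_n\}$. Then
\begin{enumerate}[(i)]
\item $|p^{(1)}(x)-b|\prec1$ for all $x$;
\item $\|\E_\mu x^{(h)}x^{(h)T}\|_{\rm op}\prec1/n$ and $(\E_\mu|x^{(h)}-x^{(1)}|^2)^{1/2}\prec1/n$ for all $h$;
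\item $\|f-g\|_{L^2(\mu)}$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{back},
\begin{equation}\label{pb}
p^{(1)}-b=\frac{c}{H\sqrt m}\sum_{h\ge2}W^{(h)T}(\tilde p^{(h)}-a^0).
\end{equation}
This has norm $O(n/\sqrt m)$ by Lemma~\ref{basic}, which proves (i).

The first bound of (ii) holds for $x_0^{(1)}$ by Lemma~\ref{events}(c) and \eqref{spread}. It extends to $x^{(h)}$ by Lemma~\ref{basic}. Consequently $z^{(h)}=W^{(h)}x^{(h-1)}$ satisfies $\E_\mu|z^{(h)}|^2\prec|W^{(h)}|^2/n\prec1$. Summing \eqref{net} gives the second bound.

For (iii), write
\[
f-g=(a-a^0)\cdot(x^{(H)}-x^{(1)})+\frac{c}{H\sqrt m}\sum_{h\ge2}a^0\cdot\Big[W^{(h)}(x^{(h-1)}-x^{(1)})+\sin z^{(h)}-z^{(h)}\Big].
\]
The terms containing a difference of hidden states have norm $\prec\sqrt n/n$ by (ii). For the others, use $|a^0\cdot(\sin z^{(h)}-z^{(h)})|\le|z^{(h)}|^2\le C\sqrt n\,|z^{(h)}|$.
\end{proof}

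\subsection{Bound the least singular value}

The Jacobian does not remain close to $J_0$ on $\Bc$, so we argue by discarding the neurons that have moved.

\begin{lemma}\label{pl}
$\sigma_{\min}(J(\theta))\ge1/2$ for all $\theta\in\Bc$.
\end{lemma}

\begin{proof}
Keep only the columns of $J$ that belong to $W^{(1)}$. By Lemma~\ref{reduce}(i), replacing $p_j^{(1)}(x_i)$ by $b_j$ in \eqref{grads} changes this block by a negligible amount in Frobenius norm.

Let $\mathcal M=\{j:|\Delta_j|>e^{-2d}\}$, so that $|\mathcal M|\prec n$, and delete the columns of these neurons. The other neurons have $b_j^2\ge1-o(1)$. By Schur's inequality and $|x_i|\ge1$, it suffices to show that $(\cos(w_j\cdot x_i)/\sqrt m)_{i\le n,\,j\notin\mathcal M}$ has least singular value at least $2^{-1/2}-o(1)$. The matrix $\bC$ has this property by Lemma~\ref{events}(c). We show that the deletion and the motion each change it by $o(1)$ in operator norm.

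The Gram matrix of the deleted columns of $\bC$ has entries $\frac nm\langle\cos(w_j^0\cdot x),\cos(w_l^0\cdot x)\rangle_n$. By \eqref{atoms} and Lemma~\ref{events}(d), its absolute row sums are at most $e^{o(d)}n/N$ plus a term $\prec|\mathcal M|\sqrt n/m$. Both are $o(1)$.

On the other columns, expand the cosine about $w_j^0$. The linear term is a sum of $d$ matrices of the form $D_1\bS D_2$, with diagonal factors of norm at most $d$ and $e^{-2d}$. The remainder has Frobenius norm at most
\[
d^2\sqrt{n/m}\,\Big(\sum_{j\notin\mathcal M}|\Delta_j|^4\Big)^{1/2}\le16d^2e^{-2d}n/\sqrt m=o(1).\qedhere
\]
\end{proof}

\section{Upper and Lower Bounds for the Test Misfit}\label{test}

\begin{lemma}\label{gap}
For $\theta\in\Bc$,
\[
\big|\,\|f-\phi_u\|_n-\|f-\phi_u\|\,\big|\le e^{o(d)}|\theta-\theta_0|/\sqrt n+e^{-d}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{reduce}(iii) we may replace $f$ by $g$. The linear part $m^{-1/2}\sum_j\nabla\psi(\vt_j^0)\cdot\Delta_j$ of $g$ has both norms at most $e^{o(d)}|\theta-\theta_0|/\sqrt n$, by $\|\bJ\|_{\rm op}\le2d$ and \eqref{spread}. The Taylor remainder of neuron $j$ is
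\[
(b_j-b_j^0)(\phi_{w_j}-\phi_{w_j^0})+b_j^0\big(\phi_{w_j}-\phi_{w_j^0}-(w_j-w_j^0)\cdot\nabla\phi_{w^0_j}\big),
\]
a mixture of weight at most $2d|\Delta_j|^2$. Hence $g-\phi_u$ minus the linear part is a mixture of weight $\prec1$. By \eqref{atoms}, its two squared norms differ by a negligible amount.
\end{proof}

The lower bound is a dimension argument of the kind used in \cite{al,kms}. Let $\mathcal A=\{x:0.95d\le|x|^2\le d^2\}$.

\begin{lemma}\label{kernel}
Let $\mathcal V\subset L^2(P)$ be a subspace of dimension at most $ne^{d/4}$, possibly random but independent of $u$. With probability $1-o(1)$, every $h\in\mathcal V$ satisfies $\|(h-\phi_u)1_{\mathcal A}\|^2\ge\frac12-o(1)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the density of $P$ and let $\mathcal U=\{u:|u|^2\ge0.95\sigma^2d/4\}$. On $\mathcal A$ we have $\pi\le(2\pi)^{-d/2}e^{-0.475d}$, where $2\pi$ is the usual constant. On $\mathcal U$ the density of $u$ is at most $(2/\sigma)^d$ times the same bound. If $h$ is supported on $\mathcal A$ and $\|h\|=1$, Plancherel's theorem applied to the product of $h$ and the density of $P$ gives
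\[
\E_u\big[1_{\mathcal U}\langle h,\phi_u\rangle^2\big]\le(2/\sigma)^de^{-0.95d}.
\]
Sum this over an orthonormal basis of $1_{\mathcal A}\mathcal V$. The sum is at most $(2e^{-0.7})^d=o(1)$. Since $u\in\mathcal U$ with probability $1-o(1)$, the projection of $\phi_u1_{\mathcal A}$ on $1_{\mathcal A}\mathcal V$ has norm $o(1)$ in probability. Finally, $\|\phi_u1_{\mathcal A}\|^2=\frac12-o(1)$ on $\mathcal U$ by \eqref{corr}.
\end{proof}

By a \emph{kernel method} we mean a rule whose output lies in the span of the functions $k(\cdot,x_i)$, for a kernel $k$ chosen without the labels. The kernel may depend on $P$, $\sigma$ and the inputs. The predictor $\flin$ is of this form.

\section{Variation Analysis of the Neurons}\label{dyn}

In this section we follow gradient flow up to time $\tau<1$. We use the time variable $s=nt/(2\sqrt m)\in[0,T]$, and a prime denotes $d/ds$.

The loss decreases, so $\|r\|_n\le1$ and $\int|\dot\theta|^2dt\le n/2$. With $\varrho_j=\max_{\tilde s\le s}|\Delta_j(\tilde s)|$, the Cauchy--Schwarz inequality gives
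\begin{equation}\label{energy}
|\theta-\theta_0|^2\le n\tau,\qquad \sum_j\varrho_j^2\le2n\tau .
\end{equation}
In particular $\theta\in\Bc$.

\subsection{Derive the equations of motion}

Define the potential and the velocity field
\[
G_s(w)=2\langle r,\phi_w\rangle_n,\qquad V_s(b,w)=\big(\gamma G_s(w),\,b\nabla G_s(w)\big).
\]
The next lemma shows that the residual layers act as a trainable output layer, even when $a$ is frozen.

\begin{lemma}\label{motion}
For $s\le T$ we have $\vt_j'=V_s(\vt_j)+\xi_j$, where $\max_j|\xi_j|$ is negligible and $\sum_j|\xi_j|^2\prec1$.
\end{lemma}

\begin{proof}
Integrate \eqref{grads}, using $\sum_i|r_i|\le n$ and Lemma~\ref{basic}. Every entry of $a$, and every column of $W^{(h)}$ for $h\ge2$, has size $O(n/\sqrt m)\prec1$. By \eqref{back}, every entry of $p^{(h)}$ is then $\prec1$. A second use of \eqref{grads} shows that every row of $W^{(h)}$ has norm $\prec1$.

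We have $w_j'=\frac2n\sum_ir_i\,p_j^{(1)}(x_i)\cos(w_j\cdot x_i)x_i$. The vector $p^{(1)}(x_i)-b$ has norm $\prec1$. Its entries are negligible by \eqref{pb} and the column bound. This proves the claim for $w_j$.

With $\beta_{ih}=a^0\cdot\tilde p^{(h)}(x_i)/m$, we have
\[
b'=\frac{2\sqrt m}{n}\sum_ir_i\Big[\iota\,x_i^{(H)}+\frac{c^2}{H^2}\sum_{h\ge2}\beta_{ih}\,x_i^{(h-1)}\Big].
\]
Replacing all hidden states by $x_i^{(1)}$, and then all $\beta_{ih}$ by $1$, turns this into $(\gamma G_s(w_j))_j$. Note that $|\beta_{ih}-1|$ is negligible by Lemma~\ref{basic}.

The first replacement costs $\prec\sqrt m/n\prec1$ in norm, by Lemma~\ref{reduce}(ii). By the same lemma and the row bound, each entry of $x^{(h)}-x^{(1)}$ has $L^2(P_n)$ norm $\prec(mn)^{-1/2}$. So the cost in each entry is negligible.

The second replacement costs $O(\max|\beta_{ih}-1|)$ in each entry. It costs $\prec1$ in norm, because the matrix with rows $x^{(1)}_i$ has operator norm $\prec1$.
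\end{proof}

\subsection{Follow the trajectories}

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
v_j=w_j-u,\qquad \chi_j=\chi(|v_j|/\delta),\qquad c_j=\frac{\chi_jb_j}{\sqrt m},\qquad q=1-\sum_jc_j,\qquad \bar v=\sum_jc_jv_j .
\]
Thus $q$ is the fraction of the target that the neurons near $u$ have yet to represent. Let
\[
G^*(w)=F(w-u)-F(w+u),\qquad \bar F(w)=F(w-u)+F(w+u)+1/T .
\]
Let $s_*\le T$ be the largest time such that, throughout $[0,s_*]$,
\begin{equation}\label{H}
\eps\le q\le2\qquad\text{and}\qquad|\partial^\alpha(G_s-qG^*)(w)|\le\delta^{5/4}\bar F(w)\quad\text{for }|w|\le d,\ |\alpha|\le2 .
\end{equation}
At $s=0$ these inequalities are strict, by Lemma~\ref{events}(b) and (e). Put $\nu_j=TF(w_j^0-u)+\delta^{5/4}$. From \eqref{H}, \eqref{deriv} and $u\cdot w_j^0\ge0$ we get, for $s\le s_*$,
\begin{equation}\label{Vbound}
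|V_s|,\ |\nabla V_s|\le e^{o(d)}\nu_j/T\quad\text{within distance $1/2$ of }\vt_j^0 .
\end{equation}

\begin{lemma}\label{traj}
The following hold on $[0,s_*]$.
\begin{enumerate}[(a)]
\item A passive neuron has $\varrho_j\le e^{o(d)}\nu_j<1/2$.
\item An active neuron has $|v_j|\le R_1+1$ and $|b_j|\lesssim T$. As long as $|v_j|\ge\delta$, it has $|b_j|\lesssim1$, and the direction of $v_j$ has changed by $o(1)$. It never leaves the ball $|v_j|\le\delta$ after entering it.
\item Each $c_j$ is nonnegative and nondecreasing, $b_j\ge1$ whenever $|v_j|\le2\delta$, and $\sum_jc_j'\lesssim1/T$. In particular $q\le1$ and $|\bar v|\le2\delta$.
\end{enumerate}
Moreover $s_*<T$.
\end{lemma}

\begin{proof}
A passive neuron has $\nu_j\le2\eps$, so (a) follows by integrating \eqref{Vbound}.

Consider an active neuron and drop the index. For $|v|\le R_1+1$ we have $\bar F(u+v)\lesssim qF(v)$, while $F(v+2u)$ and its derivatives are negligible. So \eqref{H} and Lemma~\ref{motion} give
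\begin{equation}\label{ode}
b'=\gamma qF(v)(1+o(1)),\qquad v'=-qF(v)(bv+e),\qquad|e|\le(1+|b|)\delta^{9/8}.
\end{equation}
Hence $b$ increases from $\pm1$ at a bounded rate, and $|b|\lesssim T$.

While $b\le1$, the speed in $R_1\le|v|\le R_1+1$ is $O(\sqrt d\,\eps/T)$, so the neuron cannot cross this shell. With $b\in[-1,1]$ as the time variable, \eqref{ode} is a linear equation for $v$. Its coefficient is a scalar of size at most $2/\gamma$, and its forcing is $O(\delta^{9/8})$. Therefore $v=\lambda v(0)+O(\delta^{9/8})$ with $e^{-4/\gamma}\le\lambda\le e^{4/\gamma}$. Since $|v(0)|\ge1/d$, the direction changes by $o(1)$ and $|v|>2\delta$ during this stage.

When $b\ge1$ and $|v|\ge\delta$, \eqref{ode} gives
\begin{equation}\label{radial}
|v|'\le-\tfrac12qbF(v)|v| .
\end{equation}
So the ball $|v|\le\delta$ is invariant. Per unit decrease of $|v|$, the direction turns by at most $4\delta^{9/8}/|v|^2$, and $b^2$ grows by at most $8\gamma/|v|$. Down to $|v|=\delta$, the total angle is at most $4\delta^{1/8}$ and $b^2=O(d)$. This proves (b).

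These facts give the sign and monotonicity claims in (c). The factor $\chi_j$ varies only when $\delta\le|v_j|\le2\delta$, and there $b_j\lesssim1$ and $|v_j'|\lesssim\delta$. Hence $c_j'\lesssim1/\sqrt m$, and we sum this using Lemma~\ref{events}(e).

Suppose that $s_*=T$. At least $\frac12\sqrt{\eps m}\,e^{-d/2}$ neurons start with $b=1$ and $|v|\le\sqrt d$. By \eqref{radial}, each reaches $|v|\le\delta$ within time $2e^{d/2}\eps^{-1}\log(\sqrt d/\delta)\le T/2$. Afterwards $b'\ge\gamma\eps/2$, so $b(T)\ge\gamma\eps T/4$. Then $\sum_jc_j\ge\gamma/(8\sqrt\eps)>1$, which contradicts $q\ge\eps$.
\end{proof}

\subsection{Calculate the potential}

\begin{lemma}\label{potential}
For $s\le s_*$, $|w|\le d$ and $|\alpha|\le2$,
\[
\big|\partial_w^\alpha\big(G_s-qG^*+\bar v\cdot\nabla_uG^*\big)(w)\big|\lesssim\delta^2\bar F(w).
\]
\end{lemma}

\begin{proof}
We separate the part of the motion that the initial kernel accounts for. Put
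\[
I_j=\int_0^s\big(V_{\tilde s}(\vt_j^0)+\xi_j\big)d\tilde s,\qquad
h_j=\psi(\vt_j)-\psi(\vt_j^0)-\nabla\psi(\vt^0_j)\cdot I_j,\qquad
z=\phi_u-\frac1{\sqrt m}\sum_jh_j .
\]
Then $\phi_u-g=z-m^{-1/2}\sum_j\nabla\psi(\vt_j^0)\cdot I_j$.

\medskip\noindent\emph{Step 1: the kernel part.}
The contribution of the $\xi_j$ to the last sum is negligible in $L^2(P_n)$, because $\|\bJ\|_{\rm op}\le2d$ and $\sum_j|\xi_j|^2\prec1$. The difference $f-g$ is also negligible. Up to such errors, on the sample and in the original time,
\[
r(t)=z(t)-\int_0^t\Theta\,r(\tilde t)\,d\tilde t,\qquad\Theta=\gamma\bS\bS^T+\bC\bC^T\odot XX^T .
\]
Let $D$ be multiplication by $(\gamma+|x|^2)/2$, and let $k_l\le1$ be the row sums of $K$. By Lemma~\ref{events}(c), up to a negligible term,
\[
\|(\Theta-D)r\|_{L^1(P_n)}\lesssim\frac1n\sum_lk_l|r_l|\le\Big(\frac1n\sum_lk_l\Big)^{1/2}\le2^{-d/4}.
\]
Replace $\Theta$ by $D$ and substitute the equation into itself once. This gives
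\begin{equation}\label{volterra}
r(t)=z(t)-D\int_0^tz(\tilde t)\,d\tilde t+\mathrm{rem},\qquad
\|\mathrm{rem}\|_{L^1(P_n)}\lesssim\tau^2+\tau2^{-d/4}\lesssim\delta^2/T .
\end{equation}
The last step uses $\frac38+\frac14\log2>\frac12+\frac1{50}$. Since $|x_i|\le d$, the remainder contributes $\lesssim\delta^2/T$ to $\partial^\alpha G_s$.

\medskip\noindent\emph{Step 2: the atoms of $z$.}
Split each active term $\psi(\vt_j)$ into its fractions $\chi_j$ and $1-\chi_j$, and expand the first fraction about $u$. We obtain
\[
z=q\phi_u-\bar v\cdot\nabla_u\phi_u-z_1-z_2-z_3 .
\]
Here $z_1=\sum_jc_j(\phi_{w_j}-\phi_u-v_j\cdot\nabla_u\phi_u)$ has weight $\lesssim\delta^2$ and is located within $2\delta$ of $u$. The term $z_2=m^{-1/2}\sum_{j\text{ active}}(1-\chi_j)b_j\phi_{w_j}$ has weight $\lesssim1/T$, by Lemma~\ref{traj}(b).

The rest is $z_3=m^{-1/2}\sum_jA_j$, where $A_j=h_j$ for passive $j$ and $A_j=h_j-\psi(\vt_j)$ for active $j$. We claim that $A_j$ is a mixture located within $1/2$ of $w_j^0$, with a weight $\omega_j$ that satisfies
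\begin{equation}\label{weights}
\omega_j\lesssim TF(w_j^0-u)+\delta^{5/2},\qquad m^{-1/2}\sum_j\omega_j\prec1 .
\end{equation}
For active $j$, \eqref{Vbound} gives $\omega_j\lesssim1+\nu_j\lesssim TF(w_j^0-u)$. These neurons contribute $\lesssim1$ to the normalized sum.

For passive $j$, the function $h_j$ is a second-order Taylor remainder plus $\nabla\psi(\vt_j^0)\cdot(\Delta_j-I_j)$, and
\[
\Delta_j-I_j=\int_0^s\big(V_{\tilde s}(\vt_j)-V_{\tilde s}(\vt_j^0)\big)d\tilde s .
\]
Thus $\omega_j\lesssim\nu_j^2$ by \eqref{Vbound} and Lemma~\ref{traj}(a), which proves the first bound in \eqref{weights}. The second derivatives of $V$ near $\vt_j^0$ are polynomial in $d$, so we also have
\[
\omega_j\lesssim T\varrho_j^2+\varrho_j\int_0^s|\nabla V_{\tilde s}(\vt_j^0)|\,d\tilde s .
\]
Since $\bS$ and $\bC$ have operator norm at most $1$, we have $\sum_j|\nabla V_{\tilde s}(\vt_j^0)|^2\prec m/n$. The Cauchy--Schwarz inequality and \eqref{energy} now give the second bound in \eqref{weights}.

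\medskip\noindent\emph{Step 3: the potential of the atoms.}
For $k=1,2,3$, let $U_k(w)$ be the integral of $F(w-w')$ against the total variation of the mixture $z_k$. Here $w'$ is the location of the atom, which by \eqref{atoms} we may take to be $u$ in $z_1$ and $w_j^0$ in $A_j$. We claim that
\begin{equation}\label{U}
U_k(w)\lesssim\delta^2\bar F(w)\quad\text{for all }w .
\end{equation}
This is immediate for $k=1$.

For $k=2$ and $|w-u|\le\sqrt d/2$, we have $U_2\lesssim1/T$ and $\bar F\ge e^{-d/8}$, which suffices. Suppose that $|w-u|>\sqrt d/2$. The neurons whose initial direction $v_j(0)$ is within $60^\circ$ of $w-u$ have total weight $\lesssim e^{-d/9}/T$. Every other neuron of $z_2$ still makes an angle of at least $55^\circ$ with $w-u$, by Lemma~\ref{traj}(b). For such a neuron, $F(w-w_j)\le e^{-d\sin^2(55^\circ)/8}\le e^{-d/12}$. So $U_2\lesssim e^{-d/12}/T$.

For $k=3$, the parallelogram law gives
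\[
F(w_j^0-u)F(w-w_j^0)\le F(w-u)^{1/2}F\big(w_j^0-\tfrac{w+u}2\big).
\]
By \eqref{weights} and Lemma~\ref{events}(d),
\[
U_3(w)\lesssim\frac{\sqrt m}N\big(TF(w-u)^{1/2}+1\big)\lesssim e^{-7d/8}T^{3/2}\bar F(w)\lesssim e^{-d/8}\bar F(w),
\]
where we used $F(w-u)^{1/2}\le T^{1/2}\bar F(w)$. This proves \eqref{U}.

Now pair \eqref{volterra} with $2\partial_w^\alpha\phi_w$ in $L^2(P_n)$. The mixture $z$ has total weight $\prec1$, so the additive errors in \eqref{atoms} remain negligible. By \eqref{corr}, the first two terms of $z(t)$ give $\partial^\alpha(qG^*-\bar v\cdot\nabla_uG^*)$. Since $\bar F$ is even, \eqref{atoms} and \eqref{U} bound the contribution of $z_1,z_2,z_3$ by $O_*(\delta^2\bar F)$. The operator $D$ raises the degree of an atom by two, so the same estimates bound the contribution of $D\int z$ by $O_*(\tau\bar F)$.
\end{proof}

\subsection{Close the argument}

The bound $|\bar v|\le2\delta$ is too weak to recover \eqref{H}. The next lemma shows that the captured neurons center themselves on $u$.

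\begin{lemma}\label{center}
$|\bar v|\lesssim\delta^{3/2}$ on $[0,s_*]$.
\end{lemma}

\begin{proof}
For $|v|\le2\delta$, Lemma~\ref{potential} gives $\nabla G_s(u+v)=-qv-\bar v+O_*(\delta^2)$. Write $e_j=qv_j+\bar v$. Whenever $c_j\ne0$, we then have $|e_j|\le4\delta$ and $v_j'=-b_j(e_j+O_*(\delta^2))$.

Consider $Q=q\sum_jc_j|v_j|^2+|\bar v|^2$. We use $q'\le0$, $\sum_jc_j'\lesssim1/T$ and $\sum_jc_jb_j\lesssim T$ to get
\[
Q'\le2\sum_jc_j\,e_j\cdot v_j'+O_*(\delta^2/T)\le-\sum_jc_jb_j|e_j|^2+O_*(T\delta^4).
\]
Since $\sum_jc_j=1-q$,
\[
\sum_jc_j|e_j|^2=q^2\sum_jc_j|v_j|^2+(1+q)|\bar v|^2\ge\eps Q .
\]
By Lemma~\ref{events}(e), the neurons with $b_j\le\delta T$ have $\sum c_j\lesssim\delta$, so they contribute $O_*(\delta^3)$ to this sum. Discarding them gives
\[
Q'\le-\eps\delta T\,Q+O_*(T\delta^4).
\]
As $Q(0)=0$, we conclude that $Q\lesssim\delta^3$.
\end{proof}

\begin{lemma}\label{fit}
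At the time $t_*\le\tau$ that corresponds to $s_*$, we have $\|r\|_n\le3\eps$.
\end{lemma}

\begin{proof}
Lemmas~\ref{potential} and~\ref{center} give $|\partial^\alpha(G_s-qG^*)|\lesssim\delta^{3/2}\bar F$. So the bound on the potential in \eqref{H} holds at $s_*$ with room to spare. We also know that $q\le1$ and $s_*<T$. By continuity, $q(s_*)=\eps$.

At this time $\sum_jc_j\phi_{w_j}$ is within $\eps+2\delta$ of $\phi_u$ in $L^2(P)$, and $\|z_2\|\lesssim1/T$. The initial terms of the passive neurons cancel in mirrored pairs. The rest of $g$ is therefore $m^{-1/2}\sum_{j\text{ passive}}(\psi(\vt_j)-\psi(\vt_j^0))$. Its $j$-th summand has weight $\lesssim\varrho_j$, so its norm is $\lesssim\sqrt\tau$ by \eqref{spread} and \eqref{energy}. Hence $\|g-\phi_u\|\le2\eps$. Lemma~\ref{reduce}(iii), Lemma~\ref{gap} and \eqref{energy} transfer this bound to the training error.
\end{proof}

\section{Main Results and Future Work}\label{concl}

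\begin{theorem}\label{main}
For every $\beta<2$ there are constants $\sigma$ and $\zeta>0$ with the following property. Consider the problem of Section~\ref{problem} and the network \eqref{net}, with any depth that satisfies \eqref{gamma}. Then $m\ge n^\beta$ for large $d$, and the following hold with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item $\sigma_{\min}(J)\ge1/2$ on $\Bc$. For all $t\ge0$, gradient flow satisfies
\[
|r(t)|\le e^{-t/4}|y|,\qquad|\theta(t)-\theta_0|\le n^{1/2-\zeta}.
\]
\item For all $t\ge n^{-\zeta}$, including the limit, $\|f(\cdot,\theta(t))-\phi_u\|^2\le n^{-\zeta}$.
\item For every sufficiently small step size, gradient descent converges linearly to zero loss. Its limit obeys the distance bound in (i) and the error bound in (ii).
\end{enumerate}
In contrast, every kernel method that uses at most $n^{1+\zeta}$ samples has squared test error at least $\frac12-o(1)$, with probability $1-o(1)$. This is the error of the zero predictor.
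\end{theorem}

\begin{proof}
We have $\log m/\log n\to(2\log\sigma-\frac74)/(\log\sigma-\kappa)$, which exceeds $\beta$ for large $\sigma$. Take $\zeta=\kappa/(2\log\sigma)$, so that $n^{-\zeta}\ge\sqrt\eps\ge\tau$.

Lemma~\ref{pl} and Theorem~\ref{meta} give the rate in (i). Apply Theorem~\ref{meta} again from $\theta(t_*)$. By Lemma~\ref{fit}, the rest of the trajectory has length at most $6\eps\sqrt n$. With \eqref{energy}, this gives $|\theta(t)-\theta_0|\le7\eps\sqrt n$ for all $t$. For $t\ge t_*$ we have $\|r\|_n\le3\eps$, so $\|f-\phi_u\|\le e^{o(d)}\eps$ by Lemma~\ref{gap}. This proves (i) and (ii).

As the step size tends to zero, gradient descent converges to the flow on $[0,t_*]$. For a small step size, some iterate therefore lies within $\eps\sqrt n$ of $\theta_0$ and has $|r|\le4\eps\sqrt n$. By Theorem~\ref{meta}, the later iterates converge linearly and stay within $33\eps\sqrt n$ of $\theta_0$. Lemma~\ref{gap} gives (iii).

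The last statement is Lemma~\ref{kernel}, since $n^\zeta\le e^{d/4}$.
\end{proof}

The proof shows what the usual convergence argument overlooks. Initially $\|J_0J_0^T\|_{\rm op}=O(d^2)$, yet the loss has almost vanished by time $\tau$. The largest eigenvalue of the NTK must therefore reach $1/\tau$, which is a power of $n$. A lower bound on the least eigenvalue does not see this change.

The exponent $2$ cannot be improved. The next theorem combines the perturbation argument of lazy training \cite{cob,bmr,bl} with a covariance inequality that transfers it to test points.

\begin{theorem}\label{converse}
Consider any activation, depth and $\iota$ allowed in Section~\ref{model}, without assuming \eqref{gamma}. Let $n\ge2$ inputs be i.i.d.\ from a distribution on $\{|x|\le\Lambda\}$, where $\Lambda\ge1$, and let $|y|\le\sqrt n$. Put $\lambda=\min\{1,\lambda_{\min}(J_0J_0^T)\}$. There is $C=C(B)$ such that the following holds with probability at least $1-1/n$. If $m\ge C\Lambda^4n^2/\lambda^2$, then
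\[
\sup_{t\ge0}\|f(\cdot,\theta(t))-\flin(\cdot,t)\|\le C\Lambda^3\sqrt{\frac{n^2\log n}{\lambda^3m}} .
\]
\end{theorem}

\begin{proof}
Let $R=8\sqrt{n/\lambda}$ and $\omega=\Lambda^2R^2/\sqrt m$. On the ball of radius $R$ about $\theta_0$, Lemma~\ref{basic} gives
\[
\|J-J_0\|_{\rm op}\le C\omega\sqrt\lambda,\qquad |f(x,\theta)-\nabla_\theta f(x,\theta_0)\cdot(\theta-\theta_0)|\le C\omega\quad(|x|\le\Lambda).
\]
The width condition makes $\omega$ small enough that $\sigma_{\min}(J)\ge\sqrt\lambda/2$ on this ball. By Theorem~\ref{meta}, the flow has length at most $R$, and $\int|r|\,dt\le4\sqrt n/\lambda$.

Let $e=(f(x_i,\theta))_i-J_0(\theta-\theta_0)$. Then $e(0)=0$ and $\dot e=(J-J_0)\dot\theta$, so $\int|\dot e|\,dt\le C\omega\sqrt n$. The difference $Y=\theta-\theta_0-\bar\theta$ satisfies
\[
Y(t)=\int_0^te^{-(t-\tilde t)J_0^TJ_0}\big[(J-J_0)^Tr-J_0^Te\big](\tilde t)\,d\tilde t .
\]
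The nonzero singular values of $J_0$ are at least $\sqrt\lambda$. Hence $\|J_0e^{-tJ_0^TJ_0}\|_{\rm op}\le t^{-1/2}e^{-\lambda t/2}$, which has integral $O(\lambda^{-1/2})$. It follows that $|Y|\le C\omega R$.

The same bound shows that the first term contributes at most $C\omega\sqrt n$ to $|J_0Y|$. After integration by parts, the second term of $J_0Y$ is $-e(t)+\int_0^te^{-(t-\tilde t)J_0J_0^T}\dot e\,d\tilde t$. So $|J_0Y|\le C\omega\sqrt n$.

For $n$ i.i.d.\ vectors of norm at most $M$, the population and empirical second moment matrices satisfy $\Sigma\preceq2\Sigma_n+CM^2n^{-1}(\log n)I$ with probability at least $1-1/n$. This is a standard consequence of the intrinsic dimension Bernstein inequality \cite[Chapter~7]{tropp}. Apply it to the vectors $\nabla_\theta f(x_i,\theta_0)$, with $M=C\Lambda$. We obtain
\[
\|\nabla_\theta f(\cdot,\theta_0)\cdot Y\|\le C\omega\Lambda\sqrt{(\log n)/\lambda}.
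\]
Adding the Taylor remainder $C\omega$ completes the proof.
\end{proof}

\begin{corollary}
In Theorem~\ref{main}, keep the problem and the sample size, and increase the width to any $m\ge n^2(\log n)^8$. With probability $1-o(1)$, the squared test error of gradient flow is then at least $\frac12-o(1)$ at all times.
\end{corollary}

\begin{proof}
Conditioning the inputs on $|x|\le d$ changes the law of the sample by $o(1)$ in total variation. The bound $|x_i|\ge1$ and Lemma~\ref{events}(c) remain valid at the larger width, so $\lambda\ge1/4$. By Theorem~\ref{converse} with $\Lambda=d\le\log n$, we have $\|(f-\flin)1_{\mathcal A}\|=o(1)$ uniformly in time. Apply Lemma~\ref{kernel} to the $n$-dimensional space that contains $\flin$.
\end{proof}

Whatever width is needed for convergence, the worst-case width needed for kernel behavior is thus $n^{2+o(1)}$, among problems whose input norm and $1/\lambda$ are polylogarithmic. The following questions remain open.
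\begin{enumerate}[i.]
\item What is the threshold for a fixed activation, such as $\tanh$, on inputs of unit norm?
\item Does the separation persist when the residual branches have a Gaussian initialization, or when the step size is near the stability threshold? Our step size is small and not quantified.
\item Our sample size is exponential in $d$, and $\zeta$ is small. How large can the advantage over kernels be at width $n^\beta$, and does it occur with $n$ polynomial in $d$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
\bibitem{os2} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
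\bibitem{gulcu} T. C. Gulcu. Stronger convergence results for deep residual networks: network width scales linearly with training data size. arXiv:1911.04351.
\bibitem{song} C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari and V. Cevher. Subquadratic overparameterization for shallow neural networks. arXiv:2111.01875.
\bibitem{nm} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
\bibitem{marion} P. Marion, Y.-H. Wu, M. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. ICLR, 2024.
\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{cob} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{bmr} P. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.
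\bibitem{mz} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. arXiv:2007.12826.
\bibitem{bl} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
\bibitem{al} Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
\bibitem{ba} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
\bibitem{mh} B. Moniri and H. Hassani. Feature learning in linear-width two-layer networks: two vs.\ one step of gradient descent. arXiv:2605.17767.
\bibitem{bailee} Y. Bai and J. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
\bibitem{nbl} E. Nichani, Y. Bai and J. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. arXiv:2206.03688.
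\bibitem{tian} Y. Tian, T. Jiang, Q. Gong and A. Morcos. Luck matters: understanding training dynamics of deep ReLU networks. arXiv:1905.13405.
\bibitem{edelman} B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.
\bibitem{hm} M. Hardt and T. Ma. Identity matters in deep learning. ICLR, 2017.
\bibitem{os1} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
\bibitem{kms} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\end{thebibliography}

\end{document}
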